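# Norm Convergence of Richardson–Lucy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Richardson–Lucy update, also known as the EM algorithm for positive integral equations, is a standard method in deblurring and emission tomography. Its iterates converge when the unknown is a finite vector. Whether they converge when the unknown is a function has been an open problem. We settle it by combining a mirror descent estimate for the density with a Cauchy argument for its square root. Suppose that some maximum likelihood solution has finite relative entropy to the start, and that the ratio of the kernel to the optimal fit is bounded from above or from below. Then the iterates converge in $\mathrm L_1$-norm and in relative entropy. This includes the classical setting of kernels bounded on both sides, where early stopping also gives norm convergence as the noise vanishes. For general kernels the statement is false: we construct an injective operator with exact data on which the iterates do not even converge weakly.

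## 1 Introduction

The Richardson–Lucy update (Richardson, 1972; Lucy, 1974) estimates a probability density $w$ from data $y$ through a positive integral equation $Kw=y$. It is the EM algorithm for the loss $L(w)=D(y,Kw)$, where $D$ is the relative entropy. It is also the unit-step Euler discretization of a differential equation:

$$\dot w=w\,\Big(K^*\frac{y}{Kw}-1\Big),\tag{CEM}$$

$$w_{t+1}=w_t\;K^*\frac{y}{Kw_t}.\tag{EM}$$

In finite dimension, the iterates converge to a minimizer of $L$ (Csiszár and Tusnády, 1984; Vardi et al., 1985). The proof takes a cluster point $z$ and shows that $D(z,w_t)$ decreases and vanishes along a subsequence. For functions this argument is unavailable, because there need not be a cluster point in norm and $D(z,\cdot)$ is not continuous.

**Contributions.** Amid and Warmuth (2020) showed that a mirror descent trajectory can be a gradient descent trajectory in other parameters. In particular, entropic mirror descent on $w$ is gradient descent (GD) on $u=2\sqrt w$. The same two variables appear in our analysis. In terms of $w$ the loss is convex, which makes the residuals summable. In terms of $u$ we are in a Hilbert space, where both the Cauchy arguments and the counterexamples known for GD can be adapted. Our results are as follows.

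- EM converges in norm if some minimizer has finite relative entropy to the start and the kernel satisfies a one-sided bound (Theorem 1). We assume no compactness, no injectivity and no bound on the iterates. The equation need not be solvable.
- With finitely many detectors, EM converges in norm if and only if the loss has a minimizer among the densities (Corollary 1).
- For kernels bounded on both sides, EM with a discrepancy stopping rule converges in norm as the noise vanishes (Theorem 2).
- The analysis extends to a tempered family of updates and describes the solution that each one selects (Section 4).
- The bound on the kernel cannot be dropped, even when the solution is unique and is at most three times the start (Theorem 4).

**Previous work.** Mülthei and Schorr (1987, 1989) established the monotonicity properties of EM for functions. Resmerita et al. (2007) studied kernels bounded above and away from zero, assuming a solution of finite relative entropy. They and Haltmeier et al. (2009) obtained weak convergence results under additional boundedness assumptions. These are the closest results to Theorems 1 and 2 that we know of. Chae et al. (2019) proved convergence of the loss, and Aubin-Frankowski et al. (2022) derived an $O(1/t)$ rate for it from a mirror descent interpretation. Eggermont (1999) proved norm convergence for a different algorithm, which smooths in every step. For finitely many detectors, Pouchol and Verdier (2020) analyzed the weak cluster points and left the convergence of the whole sequence open. Corollary 1 answers this whenever an absolutely continuous minimizer exists.

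We also borrow several ideas. The square root map goes back to Akin (1979). Helmbold et al. (1997) viewed EM as a first-order approximation of the exponentiated gradient update. Comparing iterates through an index of smallest residual is the device of Hanke et al. (1995) for the Landweber iteration, which Jin and Wang (2013) used with Bregman divergences. Our counterexample adapts the slow rotations of Baillon (1978) and Hundal (2004).

**Some basic notation.** Inputs $x$ and outputs $b$ range over $\sigma$-finite measure spaces, and a *density* is a non-negative function with integral one. The kernel $k(b,x)$ is jointly measurable, and $k(\cdot,x)$ is a density for each $x$. We write
$$Kw(b)=\int k(b,x)w(x)\,dx,\qquad K^*r(x)=\int k(b,x)r(b)\,db.$$
The data $y$ and the start $w_0>0$ are densities, and $\|\cdot\|$ is the $\mathrm L_2$-norm. For non-negative integrable functions, $D(a,a')=\int(a\log\frac a{a'}-a+a')$. We use the standard inequalities

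$$\|\sqrt a-\sqrt{a'}\|^2\le D(a,a')\le\int\frac{(a-a')^2}{a'},\qquad D(Ka,Ka')\le D(a,a').\tag{1}$$

If both functions have mass at most one, then also $\|a-a'\|_1\le2\|\sqrt a-\sqrt{a'}\|$.

## 2 Continuous-time EM and Its Discretizations

The gradient of the loss is $\nabla L(w)=1-K^*r$, where $r=y/Kw$. Thus (CEM) is the natural gradient form of the continuous-time unnormalized exponentiated gradient (EGU) update. With the reparameterization $w=q(u)=u^2/4$ of Amid and Warmuth (2020, Theorem 2 and Example 2), it has three equivalent forms:

$$\frac{d}{dt}\log w=-\nabla L(w),\qquad \dot u=-\nabla_u\,L\circ q(u),\qquad \dot w=-w\,\nabla L(w).$$

Take one unit step in each form, using the respective losses
$$D(Kw,y),\qquad \tfrac12\big\|\sqrt{K(u^2)}-2\sqrt y\big\|^2,\qquad D(y,Kw),$$
which agree to second order at $Kw=y$. The steps multiply $w$ by the three factors

$$\exp(K^*\log r)\;\le\;(K^*\sqrt r)^2\;\le\;K^*r,$$

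where the order follows from Jensen's inequality. So in discrete time the equivalence becomes a pair of inequalities, with GD lying between EGU and EM. Our proofs need only these inequalities.

Let $y_t=Kw_t$. Let $r_t=y/y_t$ where $y_t>0$, and $r_t=0$ elsewhere. We call an update $w_{t+1}=w_tg_t$ *admissible* if

$$\exp(K^*\log r_t)\le g_t\le K^*r_t\tag{2}$$

almost everywhere on $\{w_t>0\}$. Its masses $m_t=\int w_t$ satisfy $m_{t+1}\le\int y_tr_t\le1$. Define
$$h_t=\|\sqrt{y_t}-\sqrt y\|,\qquad \Delta_t=D(y,y_t)+1-m_{t+1}\;\ge\; h_t^2.$$
If $D(y,y_t)<\infty$, then $\int y_tr_t=1$. For EM this gives $m_{t+1}=1$ and $\Delta_t=L(w_t)$.

The left inequality in (2) yields the usual mirror descent estimate. It is classical for EM, and we include the proof in the form that we need.

**Lemma 1.** *Let the update be admissible, and let $\nu$ be a density with $D(\nu,w_t)<\infty$ and $D(K\nu,y)<\infty$. Then*
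$$D(\nu,w_{t+1})+D(K\nu,y_t)+1-m_{t+1}\;\le\; D(\nu,w_t)+D(K\nu,y).$$
*The two sides differ by $\int\nu\,(\log g_t-K^*\log r_t)$.*

*Proof.* By (1), $D(K\nu,y_t)$ is finite. Hence $\log r_t$ is integrable against $K\nu$, and
$$\int\nu\,K^*\log r_t=\int K\nu\,\log r_t=D(K\nu,y_t)+1-m_t-D(K\nu,y).$$
Moreover,
$$D(\nu,w_{t+1})=D(\nu,w_t)+m_{t+1}-m_t-\int\nu\log g_t.$$
Combine these with $\log g_t\ge K^*\log r_t$. ∎

In particular, if $Kz=y$ and $D(z,w_0)<\infty$, then induction gives

$$D(z,w_{t+1})+\Delta_t\le D(z,w_t),\qquad\sum_{t\ge s}\Delta_t\le D(z,w_s).\tag{3}$$

## 3 Norm Convergence

Our main result is the following.

**Theorem 1.** *Let $z$ minimize $L$ over all densities, with $L(z)<\infty$ and $D(z,w_0)<\infty$. Suppose that, for some $C\ge1$, one of the two conditions*
$$\text{(a)}\quad k(b,x)\ge Kz(b)/C,\qquad\qquad\text{(b)}\quad k(b,x)\le C\,Kz(b)$$
*holds for all $x$ and all $b$ with $y(b)>0$. Then the EM iterates converge in $\mathrm L_1$-norm to a minimizer $w_\infty$ of $L$. Moreover, $D(w_\infty,w_0)<\infty$, and $D(w_\infty,w_t)$ decreases to zero.*

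For GD on linear least squares, the inner product of a step with the direction to any point of smaller residual is at most a constant times the squared residual. Passing to square roots gives the same estimate here, up to an error caused by large values of $r_t$. For $R\ge1$, we measure this error by
$$\kappa_t=\|K^*(r_t-R)_+\|_\infty.$$

**Lemma 2.** *If $w\ge0$ has mass at most one and $\|\sqrt{Kw}-\sqrt y\|\le h_t$, then*
$$\int(Kw-y_t)(r_t-1)\le8R\,h_t^2+\kappa_t.$$

*Proof.* Let $\bar r=\min(r_t,R)$ and $d=\sqrt{Kw}-\sqrt{y_t}$. The triangle inequality gives $\|d\|\le2h_t$. We have
$$Kw-y_t=2d\sqrt{y_t}+d^2,\qquad \sqrt{y_t}\,|\bar r-1|\le(\sqrt R+1)\,|\sqrt y-\sqrt{y_t}|.$$
By Cauchy–Schwarz,
$$\int(Kw-y_t)(\bar r-1)\le2(\sqrt R+1)\|d\|h_t+(R-1)\|d\|^2\le8R\,h_t^2.$$
The remaining part is at most $\int w\,K^*(r_t-R)_+\le\kappa_t$. ∎

**Proposition 1.** *Let the update be admissible, and suppose that $\sum_t(\Delta_t+\kappa_t)<\infty$ for some $R\ge1$. Then $w_t$ converges in $\mathrm L_1$-norm to a density $w_\infty$ with $Kw_\infty=y$. For every $s\ge0$,*

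$$\sum_{t\ge s}\Delta_t\;\le\;D(w_\infty,w_s)\;\le\;\sum_{t\ge s}(8R\,\Delta_t+\kappa_t).\tag{4}$$

*Proof.* Call $T$ a *record* if $h_T\le h_t$ for all $t\le T$. If some $h_t=0$, then $g_t=1$ almost everywhere on $\{w_t>0\}$, and the sequence is constant from then on. Otherwise $0<h_t\to0$. In both cases there are infinitely many records.

Let $T\ge s$ be a record. On $\{w_T>0\}$, the right inequality in (2) gives
$$\log\frac{w_T}{w_s}=\sum_{t=s}^{T-1}\log g_t\le\sum_{t=s}^{T-1}(K^*r_t-1).$$
Using $\int y_t(r_t-1)=1-m_t$ and then Lemma 2, we get

$$\begin{aligned}D(w_T,w_s)&\le\sum_{t=s}^{T-1}\Big(\int y_T(r_t-1)+m_t-m_{t+1}\Big)\\&=\sum_{t=s}^{T-1}\Big(\int(y_T-y_t)(r_t-1)+1-m_{t+1}\Big)\\&\le\sum_{t\ge s}(8R\,\Delta_t+\kappa_t)=:E_s.\end{aligned}$$

For $u_t=2\sqrt{w_t}$, inequality (1) now gives $\|u_T-u_s\|\le2\sqrt{E_s}$. Comparing two times $s\le s'$ with a later record yields $\|u_s-u_{s'}\|\le4\sqrt{E_s}$. Thus $(u_t)$ is Cauchy in $\mathrm L_2$, and $w_t$ has an $\mathrm L_1$-limit $w_\infty$. Since $h_t\to0$, we have $Kw_\infty=y$, so $w_\infty$ is a density.

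Apply Fatou's lemma along a sequence of records that converges almost everywhere. This gives $D(w_\infty,w_s)\le E_s$. The lower bound is (3) with $z=w_\infty$. ∎

*Proof of Theorem 1.* First assume exact data, $Kz=y$. By (3), $\sum_t\Delta_t<\infty$, and every $w_t$ is a density. By Proposition 1 and (3), it suffices to show that $\sum_t\kappa_t<\infty$ for some $R$.

*Condition (a).* Here $y_t\ge y/C$, so $\kappa_t=0$ for $R=C$.

*Condition (b).* Take $R=3$ and $\bar r=\min(r_t,3)$. On $\{r_t>3\}$ we have $y\log(r_t/3)\le y\log r_t-y+y_t$. Therefore
$$\int y\log(r_t/\bar r)\le D(y,y_t)=\int y\log r_t,\qquad\text{that is,}\qquad\int y\log\bar r\ge0.$$
For $N>0$, set $\phi=\min((r_t-3)_+,N)$, $f=K^*\phi$ and $\lambda=\int y\phi=\int zf$. Condition (b) gives $0\le f\le C\lambda$. Since $K^*\bar r\le3$,
$$g_t\ge K^*\bar r+f\ge(K^*\bar r)(1+f/3).$$
Let $d_t=D(z,w_t)-D(z,w_{t+1})=\int z\log g_t$. Jensen's inequality and the concavity of $f\mapsto\log(1+f/3)$ on $[0,C\lambda]$ give
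$$d_t\ge\int y\log\bar r+\int z\log(1+f/3)\ge\frac1C\log\Big(1+\frac{C\lambda}3\Big).$$
Hence $f\le C\lambda\le3(e^{Cd_t}-1)$. Letting $N\to\infty$ gives $\kappa_t\le3(e^{Cd_t}-1)$. This is summable, because $d_t\ge0$ and $\sum_td_t\le D(z,w_0)$.

*General data.* We reduce to exact data by changing the kernel. Let $\hat r=y/Kz$ on $\{y>0\}$ and $\hat r=0$ elsewhere. For a density $w$ and $0<\eta\le1/2$, the inequality $L(z)\le L((1-\eta)z+\eta w)$ reads
$$\int y\;\frac1\eta\log\Big(1+\eta\Big(\frac{Kw}{Kz}-1\Big)\Big)\le0.$$
The factor multiplying $y$ is at least $-2\log2$, and it increases to $Kw/Kz-1$ as $\eta\downarrow0$. Thus $\int w\,K^*\hat r\le1$ for every density $w$, with equality for $w=z$. After discarding a null set, $K^*\hat r\le1$ everywhere, with equality on $\{z>0\}$.

Add one output $\dagger$ of measure one, and define
$$\tilde k(b,x)=\hat r(b)k(b,x),\qquad\tilde k(\dagger,x)=1-K^*\hat r(x),\qquad y(\dagger)=0.$$
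Then $\tilde k$ is a kernel and $\tilde Kz=y$. The factor $\hat r$ cancels in (EM), so both kernels produce the same iterates. On $\{y>0\}$ we have $\tilde k/y=k/Kz$, so condition (a) or (b) carries over. The exact case gives a limit with $\tilde Kw_\infty=y$. Hence $Kw_\infty=Kz$ on $\{y>0\}$, and $L(w_\infty)=L(z)$. ∎

**Example 1 (Kernels bounded on both sides).** If $0<k_{\min}\le k\le k_{\max}$, then both conditions hold with $C=k_{\max}/k_{\min}$. This covers the setting of Resmerita et al. (2007), and every positive continuous kernel on a compact domain.

**Example 2 (Deblurring).** For exact data, condition (b) holds whenever the kernel is bounded and $y$ is bounded away from zero. The point spread function may vanish and may be discontinuous, as in defocus blur. Both conditions also hold for Laplace or Cauchy blur observed on the whole line, when $x$ ranges over a bounded interval.

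**Example 3 (Finitely many detectors).** On a finite output set with counting measure, we have $k\le1$, and $Kz>0$ on $\{y>0\}$. So condition (b) is automatic.

In the last example the entropy condition can be removed as well (proof in Appendix A).

**Corollary 1.** *Suppose that there are finitely many outputs and $L(w_0)<\infty$. Then the EM iterates converge in $\mathrm L_1$-norm if and only if $L$ has a minimizer among the densities. In that case their limit is a minimizer.*

With noisy data, EM is stopped early. The next result shows that this is a regularization method in the norm topology (proof in Appendix B).

**Theorem 2.** *Let $0<k_{\min}\le k\le k_{\max}$, $Kz=y$ and $D(z,w_0)<\infty$. For $\delta>0$, let $y^\delta$ be a density with $D(y,y^\delta)\le\delta^2$. Let $w_t^\delta$ be the EM iterates for the data $y^\delta$, started at $w_0$, and let $t(\delta)$ be the first time that*
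$$\big\|\sqrt{Kw_t^\delta}-\sqrt{y^\delta}\big\|\le3\delta.$$
*Then $t(\delta)\le D(z,w_0)/(3\delta^2)$. As $\delta\to0$, the stopped iterate $w^\delta_{t(\delta)}$ converges in $\mathrm L_1$-norm to the noise-free limit $w_\infty$.*

## 4 Tempered Updates

### 4.1 Tempered EM and Reparameterization

Let $\log_\tau a=(a^{1-\tau}-1)/(1-\tau)$ be the tempered logarithm and $\exp_\tau$ its inverse, with $\tau=1$ understood as a limit. For $0\le\tau\le1$, consider

$$w_{t+1}=w_t\,\exp_\tau(K^*\log_\tau r_t).\tag{5}$$

For $\tau<1$ the factor is the power mean $(K^*r_t^{1-\tau})^{1/(1-\tau)}$. In finite dimension these are the $\alpha$-divergence updates of Cichocki et al. (2008). The case $\tau=0$ is EM. The case $\tau=1$ is the EGU step of Section 2, known in tomography as SMART. The case $\tau=1/2$ is exactly the GD step $u_{t+1}=u_t\,K^*\sqrt{r_t}$.

**Corollary 2.** *Let $Kz=y$, $D(z,w_0)<\infty$ and $k\ge y/C$. For every $\tau\in[0,1]$, the iterates (5) converge in $\mathrm L_1$-norm to a solution of $Kw=y$.*

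*Proof.* The update is admissible by the power mean inequality. By (3), $\sum_t\Delta_t<\infty$. Hence all $m_t$ are positive and $m_t\to1$. Since $y_t\ge m_ty/C$, we have $\kappa_t=0$ for $R=C/\inf_tm_t$. Apply Proposition 1. ∎

### 4.2 Minimum-entropy Solutions

In finite dimension, SMART selects the solution closest to $w_0$ in relative entropy (Byrne, 1993). The other admissible updates differ from SMART by the accumulated Jensen gap
$$J=\sum_{t\ge0}(\log g_t-K^*\log r_t)\ge0,$$
where undefined terms are set to zero. This gap acts as a change of the starting point, like the effective initialization found by Even et al. (2023) for diagonal linear networks.

**Theorem 3.** *Under the assumptions of Proposition 1, let $\mathcal Z$ be the set of densities $z$ with $Kz=y$ and $D(z,w_0)<\infty$. Then $w_\infty$ is the unique minimizer of $D(z,w_0)-\int zJ$ over $\mathcal Z$. For EM with $k\ge y/C$, we also have*
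$$D(w_\infty,w_0)\le8C\,\inf_{z\in\mathcal Z}D(z,w_0).$$

*Proof.* For $z\in\mathcal Z$, summing the equality in Lemma 1 gives
$$D(z,w_0)-\int zJ=\sum_t\Delta_t+\lim_tD(z,w_t).$$
The sum does not depend on $z$, and the limit is at least $\|\sqrt z-\sqrt{w_\infty}\|^2$. By (4), $w_\infty$ belongs to $\mathcal Z$ and makes the limit zero. This proves the first claim. The second follows from (3) and from (4) with $R=C$ and $\kappa_t=0$. ∎

## 5 Non-convergence for General Kernels

For every kernel, (3) shows that the loss is summable whenever a solution of finite relative entropy exists. This does not force the iterates to converge.

**Theorem 4.** *There are countable input and output sets, a kernel with $K$ injective on $\ell_1$, and densities $z\le3w_0$ such that the EM iterates for the exact data $y=Kz$ converge neither in norm nor weakly in $\ell_1$.*

The construction is best seen in the parameters $u$. We make part of $u_t$ follow a quarter circle from one basis vector to the next, then another quarter circle, and so on. A quarter circle cut into $N$ steps has total squared step length $O(1/N)$. So infinitely many turns can be made at finite cost.

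Each step is driven by a half-space constraint, whereas $Kw=y$ supplies only equations. We therefore give each equation a slack input. Each slack input has a private output, which keeps its weight from becoming too small.

*Construction.* The inputs are $o$, the points $x_n$ for $n\ge1$, and the slack inputs $v_j$ for $j\ge2$. The outputs are $*$ and $\alpha_j,\beta_j$ for $j\ge2$. Both sets carry counting measure. For $2^n\le j<2^{n+1}$, set

$$p_j=\sin^2\frac{\pi(j-2^n)}{2^{n+1}},\qquad\mu_j=(1-p_j)\mathbf 1_{x_n}+p_j\mathbf 1_{x_{n+1}},$$
$$a_j=p_j\mathbf 1_{x_n}-(1-p_j)\mathbf 1_{x_{n+1}}+2^j\mathbf 1_{v_j}.$$

The vectors $\sqrt{\mu_j}$ are the points along the quarter circles. With $\varepsilon_j=4^{-j^2}$, let
$$k(\alpha_j,x)=\varepsilon_j(2+a_j(x)),\qquad k(\beta_j,x)=\varepsilon_{4j}\mathbf 1_{v_j}(x).$$
For each $x$, these entries are non-negative and sum to less than $1/2$. The output $*$ receives the remaining mass. Finally, define the densities
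$$z=\tfrac{11}{12}\mathbf 1_o+\sum_{j\ge2}4^{-j}\mathbf 1_{v_j},\qquad w_0=z-\tfrac12\mathbf 1_o+\sum_{n\ge1}2^{-n-1}\mathbf 1_{x_n}.$$
Appendix C proves Theorem 4 by showing that a fixed amount of mass visits every $x_n$.

This example also yields a bounded kernel on $[0,1]^2$ for which EM does not converge from the uniform start. Replace each input $x$ by an interval of length $w_0(x)$. Replace each output $b$ by an interval of length proportional to $\sup_xk(b,x)$, which is summable over $b$.

## 6 Conclusion and Future Work

We proved that Richardson–Lucy converges in norm in the classical setting of bounded positive kernels and solutions of finite relative entropy. A one-sided bound on the kernel suffices, and convergence can fail without it. The following questions remain open.

- Gaussian blur observed on the whole line satisfies neither condition of Theorem 1, and the continuous Radon transform has no kernel of the kind considered here. Our results do not decide these two cases.
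- With infinitely many detectors, we do not treat minimizers of infinite relative entropy. We also do not address weak convergence of measures when all minimizers are singular.
- For exact data under condition (a), inequality (4) shows that the error is comparable to the tail sum of the losses. It would be useful to turn this into rates under smoothness assumptions on the solution.

## References

- E. Akin. *The Geometry of Population Genetics*. Springer, 1979.
- E. Amid and M. K. Warmuth. Reparameterizing mirror descent as gradient descent. *NeurIPS*, 2020. arXiv:2002.10487.
- P.-C. Aubin-Frankowski, A. Korba, and F. Léger. Mirror descent with relative smoothness in measure spaces, with application to Sinkhorn and EM. *NeurIPS*, 2022.
- J.-B. Baillon. Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. *J. Funct. Anal.*, 28, 1978.
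- C. Byrne. Iterative image reconstruction algorithms based on cross-entropy minimization. *IEEE Trans. Image Process.*, 2, 1993.
- M. Chae, R. Martin, and S. G. Walker. On an algorithm for solving Fredholm integrals of the first kind. *Stat. Comput.*, 29, 2019.
- A. Cichocki, H. Lee, Y.-D. Kim, and S. Choi. Non-negative matrix factorization with $\alpha$-divergence. *Pattern Recognit. Lett.*, 29, 2008.
- I. Csiszár and F. Matúš. Convex cores of measures on $\mathbb R^d$. *Studia Sci. Math. Hungar.*, 38, 2001.
- I. Csiszár and G. Tusnády. Information geometry and alternating minimization procedures. *Statistics & Decisions*, Suppl. 1, 1984.
- P. P. B. Eggermont. Nonlinear smoothing and the EM algorithm for positive integral equations of the first kind. *Appl. Math. Optim.*, 39, 1999.
- M. Even, S. Pesme, S. Gunasekar, and N. Flammarion. (S)GD over diagonal linear networks: implicit bias, large stepsizes and edge of stability. *NeurIPS*, 2023.
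- M. Haltmeier, A. Leitão, and E. Resmerita. On regularization methods of EM-Kaczmarz type. *Inverse Problems*, 25, 2009.
- M. Hanke, A. Neubauer, and O. Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numer. Math.*, 72, 1995.
- D. P. Helmbold, R. E. Schapire, Y. Singer, and M. K. Warmuth. A comparison of new and old algorithms for a mixture estimation problem. *Mach. Learn.*, 27, 1997.
- H. S. Hundal. An alternating projection that does not converge in norm. *Nonlinear Anal.*, 57, 2004.
- Q. Jin and W. Wang. Landweber iteration of Kaczmarz type with general non-smooth convex penalty functionals. *Inverse Problems*, 29, 2013.
- L. B. Lucy. An iterative technique for the rectification of observed distributions. *Astron. J.*, 79, 1974.
- H. N. Mülthei and B. Schorr. On an iterative method for a class of integral equations of the first kind. *Math. Methods Appl. Sci.*, 9, 1987.
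- H. N. Mülthei and B. Schorr. On properties of the iterative maximum likelihood reconstruction method. *Math. Methods Appl. Sci.*, 11, 1989.
- C. Pouchol and O. Verdier. The ML-EM algorithm in continuum: sparse measure solutions. *Inverse Problems*, 36, 2020.
- E. Resmerita, H. W. Engl, and A. N. Iusem. The expectation-maximization algorithm for ill-posed integral equations: a convergence analysis. *Inverse Problems*, 23, 2007. Corrigendum, 24, 2008.
- W. H. Richardson. Bayesian-based iterative method of image restoration. *J. Opt. Soc. Am.*, 62, 1972.
- Y. Vardi, L. A. Shepp, and L. Kaufman. A statistical model for positron emission tomography. *J. Amer. Statist. Assoc.*, 80, 1985.

## A Finitely Many Detectors

*Proof of Corollary 1.* Let $z$ be a minimizing density. We first replace it by one whose ratio to $w_0$ is bounded, following a standard argument (cf. Csiszár and Matúš, 2001).

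Let $S_n=\{1/n\le z/w_0\le n\}$. Let $V_n$ consist of the vectors $Kf$, where $f$ is a signed function supported on $S_n$ and $f/w_0$ is bounded. These subspaces of a finite-dimensional space increase with $n$, so they all equal some $V_N$ for $n\ge N$.

Since $K(z\mathbf 1_{S_n})\to Kz$, the differences $Kz-K(z\mathbf 1_{S_n})$ lie in $V_N$ and tend to zero. Using a linear right inverse of $K$ on $V_N$, write them as $Kf_n$, with $f_n$ supported on $S_N$ and $\|f_n/w_0\|_\infty\to0$. For large $n$, the function $z'=z\mathbf 1_{S_n}+f_n$ is non-negative, $Kz'=Kz$, and $z'/w_0$ is bounded. It is a density because $K$ preserves mass. Theorem 1 applies to $z'$ by Example 3.

Conversely, suppose that $w_t\to w_\infty$ in $\mathrm L_1$-norm. EM never increases $L$, so $Kw_t$ stays bounded away from zero on $\{y>0\}$. Thus $r_t\to r_\infty=y/Kw_\infty$, and all these ratios have the same support as $y$.

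At any $x$ with $K^*r_\infty(x)>1$, all factors $g_t(x)$ are positive and $w_t(x)\to\infty$. By Fatou's lemma, such $x$ form a null set. For every density $w$, Jensen's inequality now gives
$$L(w_\infty)-L(w)=\int y\log\frac{Kw}{Kw_\infty}\le\log\int w\,K^*r_\infty\le0.\qquad∎$$

## B Noisy Data

*Proof of Theorem 2.* Let $h_t^\delta=\|\sqrt{Kw_t^\delta}-\sqrt{y^\delta}\|$, and let $\nu$ be any solution of $K\nu=y$ with $D(\nu,w_0)<\infty$. By (1), $\|\sqrt y-\sqrt{y^\delta}\|\le\delta$. For $t<t(\delta)$, Lemma 1 with the data $y^\delta$ gives

$$D(\nu,w_t^\delta)-D(\nu,w_{t+1}^\delta)\ge D(y,Kw_t^\delta)-\delta^2\ge(h_t^\delta-\delta)^2-\delta^2\ge3\delta^2.\tag{6}$$

Taking $\nu=z$ proves the bound on $t(\delta)$.

Put $C=k_{\max}/k_{\min}$. The factors $g_t$ and $g_t^\delta$ lie in $[1/C,C]$, and
$$\|g_t^\delta-g_t\|_\infty\le C\|y^\delta-y\|_1+C^2\|w_t^\delta-w_t\|_1.$$
By induction on $t$, $\log(w_t^\delta/w_t)\to0$ uniformly as $\delta\to0$. Hence $D(w_\infty,w_t^\delta)\to D(w_\infty,w_t)$ and $h_t^\delta\to h_t$ for every fixed $t$.

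Every sequence $\delta\to0$ has a subsequence along which $t(\delta)$ is constant or tends to infinity. If $t(\delta)=t$ is constant, then $h_t=0$. So $w_t=w_\infty$, and $D(w_\infty,w_t^\delta)\to0$. If $t(\delta)\to\infty$, then (6) with $\nu=w_\infty$ gives, for each fixed $s$,
$$\limsup D(w_\infty,w^\delta_{t(\delta)})\le\lim D(w_\infty,w_s^\delta)=D(w_\infty,w_s).$$
The right side tends to zero as $s\to\infty$, by Theorem 1. Thus $D(w_\infty,w^\delta_{t(\delta)})\to0$, and (1) gives convergence in norm. ∎

## C Analysis of the Counterexample

*Proof of Theorem 4.* Below, $c$ and $C$ denote positive absolute constants that may change from line to line. We use $\sum_{i>j}\varepsilon_i\le2\varepsilon_{j+1}$ and the identities
$$Kw(\alpha_j)=\varepsilon_j(2+\langle a_j,w\rangle),\qquad y(\alpha_j)=\varepsilon_j(2+2^{-j}),\qquad y(\beta_j)=\varepsilon_{4j}4^{-j},$$
the first of which holds for every density $w$. Note that $z\le3w_0$, so $D(z,w_0)\le\log3$.

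**Injectivity.** Suppose $f\in\ell_1$ and $Kf=0$. Then $f$ has total mass zero. The outputs $\beta_j$ give $f(v_j)=0$, and the outputs $\alpha_j$ give $\langle a_j,f\rangle=0$. Taking $j=2^n$ and $j=2^n+1$ yields $f(x_{n+1})=f(x_n)=0$. Finally, $f(o)=0$ because the total mass is zero.

**Approximate solutions.** For $i\le j$ we have $-1\le\langle a_i,\mu_j\rangle\le0$. Indeed, this number equals $p_i-p_j$ if $i$ and $j$ lie in the same dyadic block. It equals $-(1-p_i)(1-p_j)$ if $j$ lies in the next block, and it is zero otherwise. In particular, it vanishes unless $j<4i$. Define
$$\sigma_{ij}=-2^{-i-1}\langle a_i,\mu_j\rangle,\qquad\nu_j=z+\tfrac12(\mu_j-\mathbf 1_o)+\sum_{i=2}^j\sigma_{ij}(\mathbf 1_{v_i}-\mathbf 1_o).$$
Since $0\le\sigma_{ij}\le2^{-i-1}$, we have $\nu_j(o)\ge1/6$, and $\nu_j$ is a density.

We bound $D(K\nu_j,y)$ by $\sum_b(K\nu_j-y)^2/y$. The terms are as follows.

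- The outputs $\alpha_i$ with $i\le j$ contribute zero, by the choice of $\sigma_{ij}$.
- Each $\alpha_i$ with $i>j$ contributes at most $\varepsilon_i/8$.
- Each $\beta_i$ with $j/4<i\le j$ contributes at most $\varepsilon_{4i}/4$. The other $\beta_i$ contribute zero.
- At $*$, the difference is at most the sum of the other absolute differences, hence at most $2\varepsilon_{j+1}$. Since $y(*)\ge1/2$, this contributes at most $8\varepsilon_{j+1}^2$.

Altogether, $D(K\nu_j,y)\le\varepsilon_{j+1}$.

**Potentials.** For a density $w$, let
$$\Psi_j(w)=\tfrac12D(\mu_j,w)+\sum_{x\in\{o,v_2,v_3,\dots\}}\nu_j(x)\log\frac1{w(x)}.$$
Both terms are non-negative, and $\Psi_j(w)$ differs from $D(\nu_j,w)$ by a finite constant independent of $w$. At $w=w_0$, the second term is at most $C$, uniformly in $j$. Set $T_j=2^{-j}/\varepsilon_{j+1}$. Lemma 1 gives

$$\Psi_j(w_t)\le\Psi_j(w_s)+2^{-j}\qquad\text{for }0\le s\le t\le T_j.\tag{7}$$

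**Lower bounds on the weights.** We claim that

$$w_t(o)\ge c,\qquad\log\frac1{w_t(v_i)}\le Ci^2\qquad\text{for all }t\text{ and }i,\tag{8}$$

$$w_t(x_{n+1})\ge c\,2^{-n}\qquad\text{for }t\le T_{2^{n+1}}.\tag{9}$$

By (3), $\sum_xz(x)\log(1/w_t(x))$ is non-increasing in $t$, which gives the first bound in (8). For the second, keep only the output $\beta_i$ in (EM):
$$w_{t+1}(v_i)\ge w_t(v_i)\,k(\beta_i,v_i)\,r_t(\beta_i)=y(\beta_i)=\varepsilon_{4i}4^{-i}.$$
For (9), use (7) with $s=0$ and $j=2^{n+1}$, for which $\mu_j=\mathbf 1_{x_{n+1}}$.

**Times at which the constraints hold.** By (3), there is a time $t_j\in(T_j/2,T_j]$ with $L(w_{t_j})\le C/T_j$. These times increase with $j$. Keeping only the output $\alpha_j$ in (1), we obtain
$$\Big(\sqrt{2+\langle a_j,w_{t_j}\rangle}-\sqrt{2+2^{-j}}\Big)^2\le\frac C{\varepsilon_jT_j}\le C\,4^{-j}.$$
Hence $\langle a_j,w_{t_j}\rangle\le C2^{-j}$. Now fix $2^n\le j<2^{n+1}$, and write $w=w_{t_j}$ and $p=p_j$. Dropping the non-negative slack term gives

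$$p\,w(x_n)-(1-p)\,w(x_{n+1})\le C\,2^{-j}.\tag{10}$$

**The cost of changing the potential.** We show that $\Psi_{j+1}(w)-\Psi_j(w)$ is bounded above by a quantity that is summable over $j$. By (8), the second term of the potential increases by at most
$$\sum_i\sigma_{i,j+1}\log\frac1{w(v_i)}+\sum_i\sigma_{ij}\log\frac1{w(o)}\le C\sum_{i>j/4}i^22^{-i},$$
which is summable over $j$.

For the first term, put $\gamma=\pi/2^{n+1}$ and $\theta=(j-2^n)\gamma$. Then $p=\sin^2\theta$, and $p':=\mu_{j+1}(x_{n+1})=\sin^2(\theta+\gamma)$.

If $j=2^n$, then $p=0$, and (9) gives
$$D(\mu_{j+1},w)-D(\mu_j,w)\le p'\log\frac1{w(x_{n+1})}\le Cn4^{-n},$$
which is summable over $n$.

Otherwise $\gamma\le\theta\le\pi/2-\gamma$, and
$$D(\mu_{j+1},w)-D(\mu_j,w)=D(\mu_{j+1},\mu_j)+(p'-p)\log\frac{p\,w(x_n)}{(1-p)\,w(x_{n+1})}.$$
Since $\sin\gamma\le\sin2\theta$, we have $0\le p'-p=\sin(2\theta+\gamma)\sin\gamma\le2\gamma\sin2\theta$. Therefore
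$$D(\mu_{j+1},\mu_j)\le\frac{(p'-p)^2}{p(1-p)}\le16\gamma^2\le\frac C{j^2}.$$
Also, $1-p\ge\sin^2\gamma\ge4^{-n}$. By (9), (10) and $\log a\le a-1$, the logarithm above is at most $C8^n2^{-j}\le Cj^32^{-j}$. Both bounds are summable over $j$.

**Conclusion.** By (7), $\Psi_{j+1}(w_{t_{j+1}})\le\Psi_{j+1}(w_{t_j})+2^{-j-1}$. Together with the preceding step, this gives $\sup_j\Psi_j(w_{t_j})<\infty$. For $j=2^n$ we have $\mu_j=\mathbf 1_{x_n}$, so
$$w_{t_{2^n}}(x_n)\ge c\qquad\text{for every }n\ge1.$$
If $w_t$ had a limit $\bar w$ in $\ell_1$-norm, then $\bar w(x_n)\ge c/2$ for all large $n$, which is impossible. By Schur's theorem, every weakly convergent sequence in $\ell_1$ converges in norm, so weak convergence fails as well. ∎
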